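\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym,times}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hspace*{\fill}$\dashv$\par\medskip}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\bK}{{\bf K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\Int}{\operatorname{Int}}
\title{Representing arbitrary extended contact algebras\\ by means of equivalence relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Balbiani and Ivanova represented finite extended contact algebras in equivalence frames of two types and asked what happens for infinite algebras.
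We show that every extended contact algebra embeds in frames of both types, and we determine when internal connectedness can also be preserved.
For type $1$, the condition is a first-order sentence.
For type $2$, it is second-order: the countable algebras satisfying it form a complete analytic set, and it is expressible by a sentence of $L_{\infty\infty}$ iff an $\omega_1$-strongly compact cardinal exists.
If one of the two equivalence relations is replaced by a directed family of equivalence relations, then every extended contact algebra has a representation preserving internal connectedness.
\end{abstract}

\section{Introduction}

In the theories of space that descend from de Laguna and Whitehead, regions are primitive and points are constructed.
The usual algebraic form of such a theory is the contact algebra, a Boolean algebra with a binary relation saying that two regions touch.
Contact algebras can be represented both in topological spaces~\cite{DimVak,DunWin} and in reflexive symmetric frames~\cite{DunVak}.
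The contact relation cannot, however, express that the interior of a region is connected~\cite{Ivanova,GruMen}.
To express this property, known as internal connectedness, Ivanova~\cite{Ivanova} introduced a ternary relation of covering and the corresponding extended contact algebras.
She proved that all of them are topologically representable.
Vakarelov~\cite{Vakarelov} treated covering relations of arbitrary arity.

Relational representations were given by Balbiani and Ivanova~\cite[Propositions~7 and~8]{BalIva}.
Every \emph{finite} extended contact algebra embeds in the algebra of all subsets of a frame with one equivalence relation (type $1$).
It also embeds in the algebra of all subsets of a frame with two equivalence relations (type $2$), and in this case internal connectedness can be preserved.
They asked for necessary and sufficient conditions under which these theorems hold for infinite algebras, and whether such conditions are first-order or intrinsically second-order.
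We know of no earlier answer.
The recent dualities of Gruszczy\'nski, Mench\'on and Zuluaga~\cite{GMZ} cover infinite algebras, but they use descriptive frames, which carry a topology.

This paper answers both questions.
Call an embedding \emph{faithful} if it preserves internal connectedness, and let $\bK$ be the class of extended contact algebras with a faithful embedding in a frame of type $2$.
\begin{itemize}
\item Every extended contact algebra embeds in a frame of type $1$ and in a frame of type $2$ (Propositions~\ref{p:one} and~\ref{p:two}). This is the easy part.
\item Faithful embeddability in a frame of type $1$ is defined by one first-order sentence (Proposition~\ref{p:onef}).
\item Membership in $\bK$ is characterized by a second-order condition (Proposition~\ref{p:two}). It fails for the regular closed subsets of $\mathbb{R}^n$, $n\geq1$. We determine all first-order conditions that are sufficient for it (Proposition~\ref{p:fo}).
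\item Every extended contact algebra has a faithful embedding in a \emph{directed} frame, in which one equivalence relation is replaced by a directed family of them (Proposition~\ref{p:dir}). For finite algebras, this gives back the type $2$ theorem of~\cite{BalIva}.
\item The countable members of $\bK$ form a complete analytic set. In second-order logic, $\bK$ has an $\exists\forall$ definition and a $\forall\exists$ definition, but no existential and no universal one (Proposition~\ref{p:so}). It is definable by a sentence of $L_{\infty\infty}$ iff there is an $\omega_1$-strongly compact cardinal (Proposition~\ref{p:lc}).
\end{itemize}

Several tools are borrowed.
Clans are adapted from~\cite{DimVak}, and Lemma~\ref{l:clan} is a version of the construction of points in~\cite{Ivanova,Vakarelov}.
Our frames are made of couples as in~\cite{BalIva}, with ultrafilters in place of atoms, and the adjacency of ultrafilters comes from~\cite{DunVak}.
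Hypergraphs are related to contact structures in~\cite{Lipparini}.
A precedent for a non-elementary class of representable algebras is~\cite{HirHod}.
The use of $\omega_1$-strongly compact cardinals to measure reflection properties follows Bagaria and Magidor~\cite{BagMag1,BagMag2}; see also~\cite{FelHol}.

Section~\ref{s:prelim} introduces the algebras, their clans and hypergraphs.
Sections~\ref{s:one}, \ref{s:two} and~\ref{s:dir} treat frames of type $1$, frames of type $2$ and directed frames.
Section~\ref{s:def} studies the definability of $\bK$.
The claims stated inside proofs are proved in the Annex.
We work in ZFC.

\section{Extended contact algebras and hypergraphs}\label{s:prelim}

This section collects the definitions and the construction common to all our representations.

\subsection{Extended contact algebras}

An \emph{extended contact algebra} is a non-degenerate Boolean algebra $(\cR,0,\star,\cup)$, whose elements are called \emph{regions}, with a ternary relation $\vdash$ satisfying:
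\begin{description}
\item[$(ECA_1)$] $(a,b)\vdash f$ implies $(a\cup d,b\cup e)\vdash d\cup e\cup f$,
\item[$(ECA_2)$] $(a,b)\vdash d$, $(a,b)\vdash e$ and $(d,e)\vdash f$ imply $(a,b)\vdash f$,
\item[$(ECA_3)$] each of $a\leq f$ and $b\leq f$ implies $(a,b)\vdash f$,
\item[$(ECA_4)$] $(a,b)\vdash f$ implies $a\cap b\leq f$,
\item[$(ECA_5)$] $(a,b)\vdash f$ implies $(b,a)\vdash f$.
\end{description}
By $(ECA_2)$ and $(ECA_3)$, the relation $(a,b)\vdash f$ persists when $a$ or $b$ decreases and when $f$ increases.
We refer to this as \emph{monotonicity}.

We write $C(a,b)$ for $(a,b)\not\vdash0$.
A region $a$ is \emph{internally connected}, in symbols $c^\circ(a)$, if there are no nonzero $b,d$ with $a=b\cup d$ and $(b,d)\vdash a^\star$.
By $(ECA_4)$, such $b$ and $d$ would be disjoint. Hence
\[
c^\circ(a)\quad\mbox{iff}\quad (b,a\cap b^\star)\not\vdash a^\star\mbox{ whenever }0<b<a.
\]
The standard example is the algebra $RC(X)$ of regular closed subsets of a topological space $X$.
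There, $(a,b)\vdash d$ means that all common points of $a$ and $b$ lie in $d$, and $c^\circ(a)$ holds iff $\Int(a)$ is connected~\cite{Ivanova}.

An \emph{embedding} is an injective Boolean homomorphism $h$ that preserves and reflects $\vdash$.
For any embedding, $c^\circ(h(a))$ implies $c^\circ(a)$.
We call $h$ \emph{faithful} if the converse also holds for all $a$.
Compositions of faithful embeddings are faithful, and so are elementary embeddings.

\subsection{Clans}

A \emph{clan} of $\cR$ is a set $\Gamma$ of regions such that $\cR\setminus\Gamma$ is a proper ideal and, whenever $a,b\in\Gamma$ and $(a,b)\vdash d$, we have $d\in\Gamma$.
Ultrafilters are clans, by $(ECA_4)$.
By the prime ideal theorem, every clan is a union of ultrafilters.

\begin{lemma}\label{l:clan}
Let $F$ and $G$ be filters and $d$ a region such that $(a,b)\not\vdash d$ for all $a\in F$ and $b\in G$.
Then some clan includes $F\cup G$ and omits $d$.
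\end{lemma}
\begin{proof}
Let $T$ be the set of all $x$ such that $(a,b)\vdash x$ for some $a\in F$ and $b\in G$.
It is upward closed, includes $F\cup G$ and omits $d$.
By monotonicity and $(ECA_2)$, if $x,y\in T$ and $(x,y)\vdash z$ then $z\in T$.

Let $J$ be maximal among the ideals that contain $d$ and are disjoint from $T$.
Suppose $x,y\notin J$ and $(x,y)\vdash z$.
By maximality, there are $j,k\in J$ with $x\cup j\in T$ and $y\cup k\in T$.
By $(ECA_1)$, $j\cup k\cup z\in T$, so $z\notin J$.
Thus $\cR\setminus J$ is the required clan.
\end{proof}

In particular, $(a,b)\vdash d$ iff every clan containing $a$ and $b$ contains $d$.

\subsection{Hypergraphs}

A \emph{hypergraph} is a couple $(V,\cE)$, where $V$ is a nonempty set and $\cE$ is a set of nonempty subsets of $V$, the \emph{edges}, containing all singletons.
For $A,B,D\subseteq V$, put
\begin{itemize}
\item $(A,B)\vdash D$ iff every edge meeting both $A$ and $B$ meets $D$.
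\end{itemize}
This makes $\cP(V)$ an extended contact algebra, the singleton edges accounting for $(ECA_4)$.
An embedding in a hypergraph, or in a frame, will always mean an embedding in its full powerset algebra.

A \emph{path in $A$} is a finite sequence of elements of $A$ in which any two consecutive terms lie in a common edge included in $A$.
The set $A$ is \emph{connected} if any two of its elements are joined by a path in $A$.
A set $B\subseteq A$ is \emph{closed in $A$} if it includes every edge that is included in $A$ and meets $B$.
This says precisely that $(B,A\setminus B)\vdash V\setminus A$.
Therefore, in $\cP(V)$, we have $c^\circ(A)$ iff $A$ is connected.

Given a Boolean homomorphism $h:\cR\to\cP(V)$, the \emph{trace} of an edge $E$ is
\[
\tr(E)=\{a\in\cR:\ h(a)\cap E\neq\emptyset\}.
\]
Its complement is a proper ideal, and the trace of a singleton is an ultrafilter.

\subsection{Adequate sets of clans}\label{ss:adequate}

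We consider three conditions on a set $\cG$ of clans of $\cR$:
\begin{description}
\item[$(G_1)$] if $(a,b)\not\vdash d$, then some member of $\cG$ contains $a$ and $b$ and omits $d$;
\item[$(G_2)$] every member of $\cG$ is a union of ultrafilters belonging to $\cG$;
\item[$(G_3)$] if $c^\circ(a)$, then any two members of $\cG$ omitting $a^\star$ are joined by a finite sequence of members of $\cG$ omitting $a^\star$, in which consecutive terms are comparable under inclusion.
\end{description}
We call $\cG$ \emph{adequate} if it satisfies $(G_1)$ and $(G_2)$.
By Lemma~\ref{l:clan}, the set of all clans is adequate.
If $\cR$ is infinite, every adequate set has an adequate subset of cardinality at most $|\cR|$, which can be chosen to satisfy $(G_3)$ if the original set does.
To obtain it, choose witnesses for $(G_1)$ and close off in $\omega$ steps under witnesses for the other conditions.

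\begin{lemma}\label{l:trace}
Let $(V,\cE)$ be a hypergraph.
A Boolean homomorphism $h:\cR\to\cP(V)$ is an embedding iff the traces of the edges are clans and the set of traces satisfies $(G_1)$.
\end{lemma}
\begin{proof}
The two conditions say that $h$ preserves $\vdash$ and that $h$ reflects $\vdash$.
Injectivity follows from the second, because $a\neq0$ implies $(a,a)\not\vdash0$.
\end{proof}

With an adequate set $\cG$ we associate the following \emph{canonical data}:
\begin{itemize}
\item $W$ is the set of couples $(u,\Gamma)$ such that $u,\Gamma\in\cG$, $u$ is an ultrafilter and $u\subseteq\Gamma$;
\item $R_1((u,\Gamma),(v,\Delta))$ iff $u=v$;
\item $R_2((u,\Gamma),(v,\Delta))$ iff $\Gamma=\Delta$;
\item $h(a)=\{(u,\Gamma)\in W:\ a\in u\}$.
\end{itemize}
The map $h$ is a Boolean homomorphism.
The set $W$ is nonempty, because $(1,1)\not\vdash0$.
It is finite when $\cR$ is finite.
When $\cR$ is infinite, $\cG$ can be chosen so that $|W|\leq|\cR|$.

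\section{Equivalence frames of type $1$}\label{s:one}

Following~\cite{BalIva}, a \emph{frame of type $1$} is a nonempty set $W$ with an equivalence relation $R$.
Its relation $\vdash$ is that of the hypergraph whose edges are the singletons and the $R$-classes.

\begin{proposition}\label{p:one}
Every extended contact algebra $\cR$ embeds in a frame of type $1$.
If $\cR$ is infinite, the frame can be taken of cardinality at most $|\cR|$.
\end{proposition}
\begin{proof}
Take the canonical data of an adequate set $\cG$ and consider the frame $(W,R_2)$.
The trace of $\{(u,\Gamma)\}$ is $u$.
By $(G_2)$, the trace of the class of $(u,\Gamma)$ is $\Gamma$.
So the set of traces is $\cG$, and Lemma~\ref{l:trace} applies.
\end{proof}

The question of internal connectedness was left aside for these frames in~\cite{BalIva}.
It has a first-order answer.

\begin{proposition}\label{p:onef}
An extended contact algebra has a faithful embedding in a frame of type $1$ iff each of its internally connected regions $a$ satisfies:
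\begin{description}
\item[$(T_1)$] if $C(a,a^\star)$, then $a$ is an atom;
\item[$(T_2)$] if $b\leq a$ and $C(a,d)$, then $(b,b^\star)\vdash d$.
\end{description}
\end{proposition}
\begin{proof}
The nonempty connected subsets of a frame of type $1$ are the singletons and the classes.

Let $h$ be a faithful embedding and let $c^\circ(a)$.
Both conditions are trivial for $a=0$, so assume $a\neq0$.
If $h(a)$ is a singleton, then $a$ is an atom. If $h(a)$ is a class, then $C(a,a^\star)$ fails.
This proves $(T_1)$.
In both cases $h(a)$ lies in one class $K$.
If $C(a,d)$, then $K$ meets $h(d)$.
If $b\leq a$, then no edge other than $K$ meets both $h(b)$ and $h(b^\star)$.
This proves $(T_2)$.

Conversely, assume the two conditions.
Call a clan \emph{retained} if it is not an ultrafilter or if it is a maximal clan.
Every ultrafilter is included in a retained clan.
Let $W$ consist of the couples $(u,\Gamma)$ with $\Gamma$ retained and $u\subseteq\Gamma$ an ultrafilter.
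Define $R_2$ and $h$ as in Subsection~\ref{ss:adequate}.
The traces of the edges of $(W,R_2)$ are exactly the clans, so $h$ is an embedding.

\begin{claim}\label{c:unique}
If $a\neq0$ and $c^\circ(a)$, then exactly one retained clan contains $a$.
\end{claim}

For such an $a$, let $\Gamma$ be this clan, so that $h(a)=\{(u,\Gamma):\ a\in u\subseteq\Gamma\}$.
If $a$ is an atom, then $h(a)$ is a singleton.
Otherwise $(T_1)$ gives $a^\star\notin\Gamma$, and $h(a)$ is a whole class.
Hence $h$ is faithful.
\end{proof}

Even a finite algebra can fail these conditions: in the powerset algebra of the path $1-2-3$, the region $\{1,2\}$ violates $(T_1)$.

\section{Equivalence frames of type $2$}\label{s:two}

A \emph{frame of type $2$}~\cite{BalIva} is a nonempty set $W$ with two equivalence relations $R_1$ and $R_2$.
For $s\in W$, let $R_1(R_2(s))$ be the union of the $R_1$-classes that meet the $R_2$-class of $s$.
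The relation $\vdash$ of the frame is that of the hypergraph whose edges are the singletons and the sets $R_1(R_2(s))$.
Recall that $\bK$ is the class of extended contact algebras with a faithful embedding in such a frame.

\subsection{Representation}

\begin{proposition}\label{p:two}
Every extended contact algebra $\cR$ embeds in a frame of type $2$.
Moreover, the following conditions are equivalent:
\begin{enumerate}
\item $\cR\in\bK$;
\item $\cR$ has a faithful embedding in a hypergraph;
\item some set of clans of $\cR$ satisfies $(G_1)$, $(G_2)$ and $(G_3)$.
\end{enumerate}
If $\cR$ is infinite, the frames and the set of clans can be taken of cardinality at most $|\cR|$.
\end{proposition}
\begin{proof}
Take the canonical data of an adequate set $\cG$.
The set $R_1(R_2((u,\Gamma)))$ equals
\[
N_\Gamma=\{(v,\Delta)\in W:\ v\subseteq\Gamma\},
\]
and its trace is $\Gamma$ by $(G_2)$.
By Lemma~\ref{l:trace}, $h$ embeds $\cR$ in $(W,R_1,R_2)$.

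$(3\Rightarrow1)$
Suppose that $\cG$ also satisfies $(G_3)$.
Let $c^\circ(a)$ and $(u,\Gamma),(v,\Delta)\in h(a)$.
Since $u$ and $v$ omit $a^\star$, they are joined by a sequence $u=\Gamma_0,\ldots,\Gamma_n=v$ as in $(G_3)$.
The edges $N_{\Gamma_k}$ are included in $h(a)$, and consecutive ones intersect.
The first contains $(u,\Gamma)$ and the last contains $(v,\Delta)$.
So $h(a)$ is connected.

$(1\Rightarrow2)$ is immediate.

$(2\Rightarrow3)$
Let $h$ be a faithful embedding in a hypergraph, and let $\cG$ be the set of traces.
Lemma~\ref{l:trace} gives $(G_1)$.
Since $\tr(E)=\bigcup_{v\in E}\tr(\{v\})$, we have $(G_2)$.
Suppose $c^\circ(a)$ and that $\tr(E)$ and $\tr(E')$ omit $a^\star$.
Then $E,E'\subseteq h(a)$.
Take a path in $h(a)$ from a point of $E$ to a point of $E'$.
The traces of its vertices and of the edges between them, taken alternately, join $\tr(E)$ to $\tr(E')$ as required in $(G_3)$.

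The bounds on cardinality follow from Subsection~\ref{ss:adequate}.
\end{proof}

\subsection{Chains of regions}

For $b,b'\leq a$, write $b\prec_ab'$ if $(b,a\cap b'^\star)\vdash a^\star$.
By $(ECA_4)$, this implies $b\leq b'$.
An \emph{$a$-chain of length $n$ from $b$ to $b'$} is a sequence
\[
b=b_0\prec_ab_1\prec_a\cdots\prec_ab_n=b'
\]
of regions below $a$ with $b\neq0$ and $b'\neq a$.
By monotonicity, such a chain can be shortened to any length between $1$ and $n$ without changing its ends.

\begin{proposition}\label{p:chain}
Let $\cR$ be an extended contact algebra.
\begin{enumerate}
\item If, for every internally connected $a$, the lengths of the $a$-chains are bounded, then $\cR\in\bK$.
\item If $\cR\in\bK$, then for every internally connected $a$ and all $b,b'$, the lengths of the $a$-chains from $b$ to $b'$ are bounded.
\end{enumerate}
\end{proposition}
\begin{proof}
$(1)$
We show that the set of all clans satisfies $(G_3)$.
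Let $c^\circ(a)$.
For a region $b$, let $[b]$ be the clopen set of ultrafilters containing $b$ in the Stone space of $\cR$.
For $v,w\in[a]$, write $v\sim w$ if some clan includes $v\cup w$ and omits $a^\star$.
By Lemma~\ref{l:clan}, this holds iff $(e,e')\not\vdash a^\star$ for all $e\in v$ and $e'\in w$.
So $\sim$ is a closed reflexive relation on the compact Hausdorff space $[a]$.

Fix $u\in[a]$, and let $K_n$ be the set of ultrafilters reachable from $u$ in at most $n$ steps of $\sim$.
By compactness, every $K_n$ is closed.

\begin{claim}\label{c:chain}
If $b\leq a$ and $K_n\subseteq[b]$, there are regions $b_0\prec_a\cdots\prec_ab_n=b$ below $a$ with $b_0\in u$.
\end{claim}

If $K_n\neq[a]$, then $K_n\subseteq[b]$ for some $b<a$, and Claim~\ref{c:chain} gives an $a$-chain of length $n$.
Hence $K_n=[a]$ for some $n$.
Every clan omitting $a^\star$ includes a member of $[a]$, so $(G_3)$ follows.

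$(2)$
Let $h$ be a faithful embedding in a hypergraph, and let $0<b\leq b'<a$.
Take a path $v_0,\ldots,v_m$ in $h(a)$ with $v_0\in h(b)$ and $v_m\notin h(b')$.
Suppose $b_0,\ldots,b_n$ is an $a$-chain from $b$ to $b'$ with $n\geq m$.
An edge included in $h(a)$ that meets $h(b_k)$ is included in $h(b_{k+1})$.
By induction, $v_k\in h(b_k)$ for $k\leq m$.
Then $v_m\in h(b')$, a contradiction.
\end{proof}

When $c^\circ(a)$, every $a$-chain is strictly increasing.
So item~$(1)$ applies to all finite algebras.
Item~$(2)$ shows that the hypothesis of finiteness in~\cite[Proposition~8]{BalIva} cannot simply be deleted.

\begin{example}\label{e:top}
Let $X$ be a nonempty completely regular Hausdorff space.
Then $RC(X)\in\bK$ iff no connected open subset of $X$ has more than one point.
In particular, $RC(\mathbb{R}^n)\notin\bK$ for $n\geq1$.

If there is no such subset, every internally connected region $a$ is $0$ or an atom, so there are no $a$-chains.
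Conversely, let $x\neq y$ lie in a connected open set $O$, and let $f:X\to[0,1]$ be continuous with $f(x)=0$ and $f(y)=1$.
The region $a=\Cl(O)$ is internally connected.
Put $b_t=\Cl(O\cap\{f<t\})$ for $0<t<1$, so that $0<b_t<a$.
We have $f\leq t$ on $b_t$.
We have $f\geq t$ on the Boolean meet of $a$ and $b_t^\star$, which is $\Cl(\Int(a)\setminus b_t)$.
Hence $b_s\prec_ab_t$ whenever $s<t$, and there are arbitrarily long $a$-chains from $b_{1/3}$ to $b_{2/3}$.
\end{example}

Let $(B_n)$ be the first-order sentence saying that no internally connected region $a$ has an $a$-chain of length $n$.
These sentences are the weakest first-order conditions that guarantee membership in $\bK$, in the following sense.

\begin{proposition}\label{p:fo}
Let $\Sigma$ be a set of first-order sentences, possibly with additional symbols, and let ${\bf M}$ be the class of extended contact algebras that can be expanded to models of $\Sigma$.
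Then ${\bf M}\subseteq\bK$ iff there is an $n$ such that all members of ${\bf M}$ satisfy $(B_n)$.
\end{proposition}
\begin{proof}
The condition is sufficient by Proposition~\ref{p:chain}(1).
Suppose it fails.
Add constants $a,b,b'$.
To $\Sigma$ and the axioms of extended contact algebras, add $c^\circ(a)$ and, for each $n\geq1$, the sentence ``there is an $a$-chain of length $n$ from $b$ to $b'$''.
Since chains can be shortened, this theory is finitely satisfiable.
By compactness it has a model, whose reduct is in ${\bf M}$ and, by Proposition~\ref{p:chain}(2), not in $\bK$.
\end{proof}

\section{Directed equivalence frames}\label{s:dir}

The obstruction in Example~\ref{e:top} disappears if $R_1$ is allowed to become arbitrarily fine, like the entourages of a uniform space.
A \emph{directed frame} is a structure $(W,\cD,R_2)$, where $W$ is a nonempty set, $R_2$ is an equivalence relation on $W$, and $\cD$ is a nonempty set of equivalence relations on $W$, any two of which have a common refinement in $\cD$.
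For $A,B,D\subseteq W$, put
\begin{itemize}
\item $(A,B)\vdash D$ iff there is $R\in\cD$ such that, for every $R_1\in\cD$ with $R_1\subseteq R$, we have $(A,B)\vdash D$ in the frame $(W,R_1,R_2)$ of type $2$.
\end{itemize}
Each of $(ECA_1)$--$(ECA_5)$ has finitely many positive premises and one positive conclusion, and $\cD$ is directed.
So $\cP(W)$ is an extended contact algebra.
If $\cD$ has a least member $R_1$, it is just the algebra of $(W,R_1,R_2)$.

\begin{proposition}\label{p:dir}
Every extended contact algebra $\cR$ has a faithful embedding in a directed frame $(W,\cD,R_2)$ in which each member of $\cD$ has finitely many classes.
If $\cR$ is finite, then $W$ can be taken finite and $\cD$ a singleton.
If $\cR$ is infinite, one can require $|W|,|\cD|\leq|\cR|$.
If $\cR$ is countable, $\cD$ can be taken to be a decreasing sequence.
\end{proposition}
\begin{proof}
Take $W$, $R_2$ and $h$ from the canonical data of an adequate set $\cG$, of cardinality at most $|\cR|$ if $\cR$ is infinite.
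By Proposition~\ref{p:one}, $h$ is injective.
For a finite subalgebra $F$ of $\cR$, put
\[
R_F((u,\Gamma),(v,\Delta))\quad\mbox{iff}\quad u\cap F=v\cap F.
\]
The classes of $R_F$ are the sets $h(e)$, where $e$ is an atom of $F$.
It follows that $R_{F'}\subseteq R_F$ iff $F\subseteq F'$.
Let $\cD$ consist of the $R_F$, with $F$ ranging over a directed family of finite subalgebras whose union is $\cR$.
We use the family $\{\cR\}$ if $\cR$ is finite, and an increasing sequence if $\cR$ is countably infinite.

By $(G_2)$,
\begin{equation}\label{eq:edge}
R_F(R_2((u,\Gamma)))=\bigcup\{h(e):\ e\mbox{ is an atom of }F\mbox{ and }e\in\Gamma\}.
\end{equation}
For $a\in F$, this set meets $h(a)$ iff $a\in\Gamma$.
Together with $(G_1)$, this shows that for $a,b,d\in F$,
\begin{equation}\label{eq:local}
(a,b)\vdash d\quad\mbox{iff}\quad(h(a),h(b))\vdash h(d)\mbox{ in }(W,R_F,R_2).
\end{equation}
Any three regions belong to all sufficiently large $F$, so $h$ is an embedding in $(W,\cD,R_2)$.

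Suppose $h(a)$ is not internally connected in the directed frame.
Then there is a nonempty $B\subsetneq h(a)$ with $(B,h(a)\setminus B)\vdash h(a^\star)$.
Choose $F$ containing $a$ such that this holds in $(W,R_F,R_2)$, that is, such that $B$ is closed in $h(a)$ for this frame.
For an atom $e$ of $F$, there is an ultrafilter $u\in\cG$ containing $e$, and~(\ref{eq:edge}) with $\Gamma=u$ shows that $h(e)$ is an edge.
Consequently $B$ is a union of $R_F$-classes, so $B=h(b)$ for some $b\in F$ with $0<b<a$.
By~(\ref{eq:local}), $(b,a\cap b^\star)\vdash a^\star$.
Thus $a$ is not internally connected, and $h$ is faithful.
\end{proof}

\section{Definability of the class $\bK$}\label{s:def}

We now show that the second-order quantifiers in Proposition~\ref{p:two} cannot be removed.
All the lower bounds not already given by Proposition~\ref{p:fo} come from one construction.

\subsection{Encoding the extension of filters}

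A \emph{problem} is a triple $\Pi=(X,\cB,(f_i)_{i\in I})$ where
\begin{itemize}
\item $\cB$ is a family of nonempty subsets of $X$ that contains $X$, is closed under finite intersections and has empty intersection;
\item $I$ is an infinite set and each $f_i$ is a function from $X$ to $\N$.
\end{itemize}
A \emph{solution} of $\Pi$ is an ultrafilter $\cU\supseteq\cB$ on $X$ such that each $f_i$ is constant on some member of $\cU$.

Let $V$ be the disjoint union of $X$, $I\times\N$ and $\{p,q,r\}$.
Put $P_i=\{i\}\times\N$, and $A^+=A\cup\{p\}$ for $A\subseteq X$.
Let $H_\Pi$ be the hypergraph on $V$ whose edges are the singletons and the sets
\begin{itemize}
\item $\{p,q\}$;
\item $\{r,(i,0)\}$ and $\{(i,n),(i,n+1)\}$, for $i\in I$ and $n\in\N$;
\item $E_x=\{x,r\}\cup\{(i,f_i(x)):\ i\in I\}$, for $x\in X$.
\end{itemize}
Let $\cR_\Pi$ be the subalgebra of its powerset algebra generated by the singletons other than $\{p\}$, the sets $P_i$, and the sets $A^+$ with $A\in\cB$.
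Note that $X^+$ and $I\times\N$ are regions.
An induction on Boolean terms, together with inspection of the generators, gives:
\begin{description}
\item[$(F_1)$] for every region $a$, there is $A\in\cB$ such that $A^+\subseteq a$ or $A^+\cap a=\emptyset$;
\item[$(F_2)$] a subset of $I\times\N$ is a region iff its intersection with each $P_i$ is finite or cofinite in $P_i$, and it either misses all but finitely many $P_i$ or includes all but finitely many $P_i$.
\end{description}
In $\cR_\Pi$, we have $c^\circ(a)$ iff the only \emph{regions} closed in $a$ are $\emptyset$ and $a$.
The idea is that no region separates $p$ from $X$, although no path joins them.
A faithful representation must supply an edge that does, and this edge yields a solution.

\begin{proposition}\label{p:code}
For every problem $\Pi$, we have $\cR_\Pi\in\bK$ iff $\Pi$ has a solution.
\end{proposition}
\begin{proof}
We need two facts about the internally connected regions of $\cR_\Pi$.

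\begin{claim}\label{c:conn}
The regions $V$ and $P_i$ are internally connected.
\end{claim}

\begin{claim}\label{c:shape}
Let $c^\circ(a)$.
If $p\notin a$, then $a$ is connected in $H_\Pi$.
If $p\in a$, then $r\in a$, $E_x\subseteq a$ for all $x\in a\cap X$, and $a\setminus\{p,q\}$ is connected in $H_\Pi$.
\end{claim}

The first lemma is stated in the generality needed in Subsection~\ref{ss:inf}.

\begin{lemma}\label{l:suff}
Let $\cS$ be an elementary subalgebra of $\cR_\Pi$.
Let $\cU$ be an ultrafilter on $X$, possibly principal, such that each $f_i$ is constant on a member of $\cU$, and $a\cap X\in\cU$ whenever $p\in a\in\cS$.
Then $\cS\in\bK$.
\end{lemma}
\begin{proof}
Let $g(i)$ be the value that $f_i$ takes $\cU$-almost everywhere.
Let $H'$ be $H_\Pi$ with the additional edge
\[
E=\{p,r\}\cup\{(i,g(i)):\ i\in I\}.
\]
\begin{claim}\label{c:limit}
For $a\in\cS$, $E$ meets $a$ iff $E_x$ meets $a$ for $\cU$-almost all $x$.
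\end{claim}
So, if $a,b,d\in\cS$ and $E$ meets $a$ and $b$ but not $d$, then the same is true of some $E_x$.
The new edge therefore does not change $\vdash$ on $\cS$, and the inclusion map embeds $\cS$ in $H'$.

Let $a$ be internally connected in $\cS$, and hence in $\cR_\Pi$.
If $p\notin a$, then $a$ is connected by Claim~\ref{c:shape}.
If $p\in a$, then $E_x$ misses $V\setminus a$ for all $x$ in $a\cap X\in\cU$.
By Claim~\ref{c:limit}, $E\subseteq a$.
Thus $E$ joins $p$ to the connected set $a\setminus\{p,q\}$, and $q$, if it belongs to $a$, is joined to $p$.
So the embedding is faithful, and Proposition~\ref{p:two} gives $\cS\in\bK$.
\end{proof}

\begin{lemma}\label{l:nec}
If $\cR_\Pi\in\bK$, then $\Pi$ has a solution.
\end{lemma}
\begin{proof}
Let $h$ be a faithful embedding in a hypergraph $(V',\cE')$, and put
\[
Y=h(\{q\})\cup\bigcap_{A\in\cB}h(A^+).
\]
This set is nonempty and disjoint from the nonempty set $h(\{r\})$.
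By Claim~\ref{c:conn}, $V'$ is connected.
So some edge $E'\in\cE'$ contains a point $y\in Y$ and a point $z\notin Y$.

Choose $A_0\in\cB$ with $z\notin h(A_0^+)$, and let $b=V\setminus(A_0^+\cup\{q\})$.
Then $z\in h(b)$.
Since $(\{q\},b)\vdash\emptyset$, we have $y\notin h(\{q\})$.
Hence the clan $\Gamma=\tr(E')$ contains $b$ and every $A^+$ with $A\in\cB$.
For $A\in\cB$ with $A\subseteq A_0$, the edges of $H_\Pi$ meeting both $A^+$ and $b$ are exactly the $E_x$ with $x\in A$.
In particular $(A_0^+,b)\vdash P_i$, so $P_i\in\Gamma$ for all $i$.

Let $T_{i,n}=\{(i,m):\ m>n+1\}$.
Since each $E_x$ has only one point in $P_i$,
\begin{equation}\label{eq:far}
(\{(i,n)\},T_{i,n})\vdash\emptyset.
\end{equation}
An edge of $\cE'$ that is included in $h(P_i)$ and meets $h(\{(i,n)\})$ is therefore included in $\bigcup_{m\leq n+1}h(\{(i,m)\})$.
So the nonempty set $\bigcup_nh(\{(i,n)\})$ is closed in $h(P_i)$.
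As $h(P_i)$ is connected, the two sets are equal.
Since $E'$ meets $h(P_i)$, there is $n_i$ with $\{(i,n_i)\}\in\Gamma$.
By~(\ref{eq:far}), $T_{i,n_i}\notin\Gamma$.

Let $J\subseteq I$ be finite, and let $A\in\cB$ with $A\subseteq A_0$.
The region $d=\bigcup_{i\in J}T_{i,n_i}$ is not in $\Gamma$, whereas $A^+$ and $b$ are.
Hence $(A^+,b)\not\vdash d$.
This means that some $x\in A$ satisfies $f_i(x)\leq n_i+1$ for all $i\in J$.
Consequently, $\cB$ together with the sets $\{x:\ f_i(x)\leq n_i+1\}$ has the finite intersection property.
Any ultrafilter including this family is a solution.
\end{proof}

By $(F_1)$, a solution of $\Pi$ satisfies the hypotheses of Lemma~\ref{l:suff} with $\cS=\cR_\Pi$.
The two lemmas thus establish Proposition~\ref{p:code}.
\end{proof}

\subsection{Second-order logic}

The structures with universe $\N$ form a Polish space in the usual way.
An analytic set is \emph{complete} if every analytic set is Borel reducible to it.
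The set of trees on $\N$ with an infinite branch is complete analytic, and no complete analytic set is coanalytic~\cite[Sections~26 and~27]{Kechris}.

\begin{proposition}\label{p:so}
\begin{enumerate}
\item The members of $\bK$ with universe $\N$ form a complete analytic set.
\item $\bK$ is not axiomatized by any set of existential second-order sentences, nor by any set of universal second-order sentences. In particular, it is not first-order axiomatizable.
\item $\bK$ is defined by a second-order sentence whose relation quantifiers form a prefix $\exists\cdots\exists\forall\cdots\forall$, and also by one with a prefix $\forall\cdots\forall\exists\cdots\exists$.
\end{enumerate}
\end{proposition}
\begin{proof}
$(1)$
By Proposition~\ref{p:two}, a countable algebra is in $\bK$ iff some sequence of clans satisfies $(G_1)$--$(G_3)$.
This is a Borel condition on the algebra and the sequence, so the set is analytic.

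Given a tree $T$ on $\N$, let $X$ consist of the empty sequence, the sequences $0^\frown s$ with $s\in T$, and the sequences $(n+1)^\frown0^k$ with $k\leq n$.
Then $X$ is a tree with nodes of every length, and it has an infinite branch iff $T$ has one.
Let $\cB$ consist of the sets $X_n=\{s\in X:\ |s|\geq n\}$.
For $i\in\N$, let $f_i(s)=s(i)$ if $i<|s|$, and $f_i(s)=0$ otherwise.
Call this problem $\Pi(T)$.

Suppose $\cU$ is a solution, and $f_i$ equals $g(i)$ almost everywhere.
For each $n$, almost all $s\in X$ extend $(g(0),\ldots,g(n-1))$, so $g$ is a branch of $X$.
Conversely, a nonprincipal ultrafilter concentrated on the nodes of an infinite branch is a solution.
By Proposition~\ref{p:code}, $\cR_{\Pi(T)}\in\bK$ iff $T$ has an infinite branch.

Finally, name the generators independently of $T$, letting the name of $\{s\}$ denote $\emptyset$ when $s\notin X$, and enumerate the Boolean terms in these names.
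Equality and $\vdash$ between the values of terms are uniformly arithmetical in $T$.
Listing the regions in the order of their first terms gives a copy of $\cR_{\Pi(T)}$ on $\N$ that depends on $T$ in a Borel way.

$(2)$
The powerset algebra of a path with $n+2$ vertices is in $\bK$ and violates $(B_n)$.
By Proposition~\ref{p:fo}, no set of existential second-order sentences axiomatizes $\bK$.
A set of universal second-order sentences is countable up to renaming variables, so its models on $\N$ form a coanalytic set.
This is excluded by $(1)$.

$(3)$
Finite algebras belong to $\bK$, and finiteness is a universal second-order property.
For infinite $\cR$, a nonempty set of at most $|\cR|$ clans is coded by a binary relation $G$ on $\cR$, with rows $\Gamma_c=\{a:\ G(c,a)\}$.
That the rows are clans satisfying $(G_1)$ and $(G_2)$ is first-order.
Condition $(G_3)$ asserts the connectedness of definable graphs, so it is universal second-order.
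This gives the first definition.

The second definition says that, for every ordering $(N,<)$ of a subset of $\cR$, either it is not of type $\omega$, which is an existential second-order property, or the following holds.
There are a relation $G$ coding an adequate set and a function $\rho:\cR^2\to N$ such that, for each internally connected $a$, every $c$ with $a^\star\notin\Gamma_c$, with at most one exception, admits a $c'$ for which $a^\star\notin\Gamma_{c'}$, $\Gamma_{c'}$ is comparable with $\Gamma_c$, and $\rho(a,c')<\rho(a,c)$.
When $N$ has type $\omega$, such a $\rho$ exists iff $(G_3)$ holds: in one direction descend along $\rho$, and in the other take the distance from a fixed row omitting $a^\star$.
For finite $\cR$, the sentence holds vacuously.
\end{proof}

\subsection{Infinitary logic}\label{ss:inf}

The logic $L_{\infty\omega}$ allows conjunctions and disjunctions of arbitrary sets of formulas.
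The logic $L_{\infty\infty}$ also allows quantification over arbitrary sets of individual variables.
The first does not suffice to define $\bK$.

\begin{example}\label{e:inf}
There are two $L_{\infty\omega}$-equivalent extended contact algebras of which exactly one is in $\bK$.

For an infinite set $I$, let $X$ be the set of finite partial injections from $I$ to $\N$.
Let $\cB$ consist of the sets $\{s\in X:\ J\subseteq\operatorname{dom}(s)\}$, for finite $J\subseteq I$.
Let $f_i(s)=s(i)$ when this is defined, and $f_i(s)=0$ otherwise.
The limits of the $f_i$ along a solution form an injection from $I$ to $\N$.
Conversely, for an injection $g$, any ultrafilter including $\cB$ and concentrated on the finite restrictions of $g$ is a solution.
So the associated algebra is in $\bK$ for $I=\N$ and not for $I=\omega_1$.
The construction is absolute, and the two algebras become isomorphic in a forcing extension that makes $\omega_1$ countable.
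Since satisfaction in $L_{\infty\omega}$ is absolute, they are $L_{\infty\omega}$-equivalent.
\end{example}

An uncountable cardinal $\kappa$ is \emph{$\omega_1$-strongly compact} if every $\kappa$-complete proper filter, on any set, extends to a countably complete ultrafilter~\cite{BagMag1}.
Every larger cardinal then has the same property.
The existence of such a cardinal implies that of a measurable cardinal, and it follows from that of a strongly compact cardinal.

\begin{proposition}\label{p:lc}
\begin{enumerate}
\item A regular uncountable cardinal $\kappa$ is $\omega_1$-strongly compact iff $\bK$ contains every extended contact algebra whose elementary subalgebras of cardinality less than $\kappa$ all belong to $\bK$.
\item $\bK$ is defined by a sentence of $L_{\infty\infty}$ iff there is an $\omega_1$-strongly compact cardinal.
\end{enumerate}
\end{proposition}
\begin{proof}
$(1)$
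Let $\kappa$ be $\omega_1$-strongly compact.
Let $Z$ be the set of elementary subalgebras of $\cR$ of cardinality less than $\kappa$, and suppose each $\cS\in Z$ has a faithful embedding $h_\cS$ in a hypergraph $(V_\cS,\cE_\cS)$.
By regularity and the L\"owenheim--Skolem theorem, the sets $\{\cS\in Z:\ a\in\cS\}$ generate a $\kappa$-complete proper filter.
Extend it to a countably complete ultrafilter $\cU$.

Consider the hypergraph on $\prod V_\cS/\cU$ whose edges are the sets $\prod E_\cS/\cU$ with $E_\cS\in\cE_\cS$.
Put $h(a)=\prod h_\cS(a)/\cU$, which makes sense because $a\in\cS$ for almost all $\cS$.
By \L o\'s's theorem, $h$ is an embedding.
Suppose $c^\circ(a)$, and take two points of $h(a)$.
For almost all $\cS$, their coordinates are joined by a path in $h_\cS(a)$.
By countable completeness, these paths have the same length almost everywhere, so they define a path in $h(a)$.
Hence $\cR\in\bK$, by Proposition~\ref{p:two}.

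Conversely, assume the stated property of $\bK$, and let $\cB$ be a $\kappa$-complete proper filter on a set $X$.
If $\bigcap\cB\neq\emptyset$, a principal ultrafilter extends $\cB$.
Otherwise, consider the problem $\Pi$ in which $(f_i)_{i\in I}$ lists all functions from $X$ to $\N$.
Let $\cS$ be an elementary subalgebra of $\cR_\Pi$ of cardinality less than $\kappa$.
By $(F_1)$, the sets $a\cap X$ with $p\in a\in\cS$ belong to $\cB$, so they have a common point $x$.
Lemma~\ref{l:suff}, applied to the principal ultrafilter at $x$, gives $\cS\in\bK$.
Hence $\cR_\Pi\in\bK$, and $\Pi$ has a solution $\cU\supseteq\cB$.
Every function from $X$ to $\N$ is constant on a member of $\cU$, so $\cU$ is countably complete.

$(2)$
Suppose a sentence $\varphi$ of $L_{\infty\infty}$ defines $\bK$.
Let $\mu$ be an infinite cardinal bounding the number of its subformulas and of its variables.
Closing under Skolem functions shows that every structure has an elementary substructure of cardinality at most $2^\mu$ in which $\varphi$ has the same truth value~\cite{Dickmann}.
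By $(1)$, $(2^\mu)^+$ is $\omega_1$-strongly compact.

Conversely, let $\kappa$ be $\omega_1$-strongly compact. Passing to $\kappa^+$, we may assume that it is regular.
For an extended contact algebra $\cS\notin\bK$ of cardinality less than $\kappa$, let $\delta_\cS$ be the conjunction of the atomic diagram of $\cS$, written in variables $(x_a)_{a\in\cS}$, and of the formulas $c^\circ(x_a)$ for the internally connected $a\in\cS$.
The sentence $\neg\exists(x_a)_{a\in\cS}\,\delta_\cS$ holds in $\cR$ iff $\cS$ has no faithful embedding in $\cR$.
Let $\varphi$ be the conjunction of the axioms of extended contact algebras and of these sentences, one for each isomorphism type of $\cS$.
Members of $\bK$ satisfy $\varphi$, because faithful embeddings compose.
By $(1)$, every model of $\varphi$ is in $\bK$.
\end{proof}

In particular, if there is no measurable cardinal, for instance if $V=L$, then no sentence of $L_{\infty\infty}$ defines $\bK$.

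\section{Conclusion}

Finiteness is not needed to embed an extended contact algebra in a frame of either type.
It matters only for internal connectedness, whose preservation is a first-order condition for type $1$, an intrinsically second-order condition for type $2$, and no restriction at all for directed frames.
We leave two questions open.

The algebras $\cR_\Pi$ use edges with infinitely many points.
Do the lower bounds of Section~\ref{s:def} remain true for subalgebras of the algebras of hypergraphs whose edges have at most two points?
This concerns the preservation of connectedness in the relational representation of ordinary contact algebras~\cite{DunVak}.

Example~\ref{e:top} settles the membership of $RC(X)$ in $\bK$ for completely regular Hausdorff spaces.
Is there a comparable topological criterion for arbitrary spaces?

\section*{Annex}

\noindent{\bf Proof of Claim~\ref{c:unique}.}
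Suppose first that $a$ belongs to a clan $\Gamma$ that is not an ultrafilter.
There is $b\leq a$ with $b,b^\star\in\Gamma$.
Indeed, if $a^\star\in\Gamma$, take $b=a$.
Otherwise, choose $e$ with $e,e^\star\in\Gamma$ and take $b=a\cap e$; then $b\in\Gamma$ because $e\leq b\cup a^\star$, and $b^\star\in\Gamma$ because $e^\star\leq b^\star$.

If $\Delta$ is a clan containing $a$ and $d\in\Delta$, then $C(a,d)$.
By $(T_2)$, $(b,b^\star)\vdash d$, so $d\in\Gamma$.
Thus $\Gamma$ is the greatest clan containing $a$.
The same argument applies to any other clan that contains $a$ and is not an ultrafilter, so there is no other.
The ultrafilters containing $a$ are properly included in $\Gamma$, and so are not retained.

Suppose now that all clans containing $a$ are ultrafilters.
If $0<b<a$, then $c^\circ(a)$ and Lemma~\ref{l:clan} give a clan containing the disjoint regions $b$ and $a\cap b^\star$, and hence $a$. This is impossible.
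So $a$ is an atom and lies in exactly one clan, which is maximal.

\medskip
\noindent{\bf Proof of Claim~\ref{c:chain}.}
We use induction on $n$.
For $n=0$, take $b_0=b$.
Suppose $K_{n+1}\subseteq[b]$, and let $w\in K_n$.
No clan includes $w$, contains $a\cap b^\star$ and omits $a^\star$.
Otherwise it would include an ultrafilter $w'$ containing $a\cap b^\star$, and we would have $w\sim w'$ and $w'\in K_{n+1}\setminus[b]$.

By Lemma~\ref{l:clan} and monotonicity, there is $e_w\in w$ with $e_w\leq a$ and $(e_w,a\cap b^\star)\vdash a^\star$.
Finitely many of the sets $[e_w]$ cover the compact set $K_n$.
Let $e$ be the union of the corresponding regions.
A clan containing $e$ contains one of them, so $(e,a\cap b^\star)\vdash a^\star$.
Thus $K_n\subseteq[e]$ and $e\prec_ab$, and the induction hypothesis applies to $e$.

\medskip
\noindent{\bf Proof of Claim~\ref{c:conn}.}
Each $P_i$ is connected in $H_\Pi$, and is therefore internally connected in $\cR_\Pi$.
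Let $b$ be a region closed in $V$.
Its complement is also closed in $V$, so we may assume $r\in b$.
Then $b$ includes $X$ and $I\times\N$.
The members of $\cB$ are nonempty, so $(F_1)$ gives $p\in b$.
Hence $q\in b$, and $b=V$.

\medskip
\noindent{\bf Proof of Claim~\ref{c:shape}.}
By $(F_1)$, if $p\in a$ then $a$ meets $X$.
The claim is thus trivial when $a$ has at most one point, and we assume that it has more.
For $x\in a\cap X$, the region $\{x\}$ is not closed in $a$.
The only edge through $x$ other than $\{x\}$ is $E_x$, so $E_x\subseteq a$.
In particular, $p\in a$ implies $r\in a$.
By $(F_2)$, each $a\cap P_i$ consists of finitely many maximal intervals of $P_i$, and these are regions.

Suppose $r\notin a$.
Then $a$ misses $X^+$.
It also omits $q$, since otherwise $\{q\}$ would be closed in $a$.
So $a\subseteq I\times\N$, and every maximal interval of $a$ is closed in $a$.
Hence $a$ is a single interval, which is connected.

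Suppose $r\in a$, and let $D$ be the set of points joined to $r$ by a path in $a$.
It is connected and closed in $a$. It includes $a\cap X$ and omits $p$ and $q$.
Each $D\cap P_i$ is a union of maximal intervals of $a\cap P_i$, and $D$ includes $P_i$ whenever $a$ does.
By $(F_2)$, $D\cap(I\times\N)$ is a region.
Put $D'=D$ if $p\notin a$, and $D'=D\cup(a\cap\{p,q\})$ if $p\in a$.
Then $D'\cap X^+=a\cap X^+$, so $D'$ is a nonempty region.
It is closed in $a$, hence $D'=a$.
Thus $a=D$ if $p\notin a$, and $a\setminus\{p,q\}=D$ if $p\in a$.

\medskip
\noindent{\bf Proof of Claim~\ref{c:limit}.}
If $r\in a$, or if $a$ includes some $P_i$, then $E$ and all the $E_x$ meet $a$.
Otherwise, by $(F_2)$ and since $I$ is infinite, $a$ meets only finitely many $P_i$.
For almost all $x$, we have $f_i(x)=g(i)$ for all these $i$.
By the hypothesis on $\cU$, applied to $a$ or to its complement, almost all $x$ also satisfy: $x\in a$ iff $p\in a$.
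For every $x$ with these two properties, $E_x$ meets $a$ iff $E$ does.

\end{document}
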